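# AN ALL-OR-NOTHING THEOREM FOR THE STRONG CONVERGENCE OF A PROJECTED-SUBGRADIENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the feasible sets on which the barycentric projected-subgradient algorithm for equilibrium problems is guaranteed to converge strongly. Under the usual pseudomonotonicity, paramonotonicity, continuity and boundedness hypotheses, the iterates converge weakly, and hence strongly if the feasible set is boundedly compact. For every other closed convex subset of a Hilbert space, we construct a convex function with Lipschitz gradient and a unique minimizer for which strong convergence fails from *every* starting point other than the minimizer. This holds with exact gradients and arbitrary stepsizes in $(0,1]$. For the same function, strong convergence also fails for the proximal point method with such stepsizes, for the ergodic averages of the iterates, and for the gradient flow.

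**Keywords.** Equilibrium problem; Projected subgradient method; Proximal point method; Strong convergence; Boundedly compact set.

**2020 Mathematics Subject Classification.** 90C33, 47J25, 65K10.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f=f_1+f_2$, where $f_1,f_2:C\times C\to\mathbb R$. We are concerned with the equilibrium problem

$$\text{Find } x^*\in C \text{ such that } f(x^*,y)\ge 0,\quad \forall y\in C, \tag{EP}$$

whose solution set is denoted by $EP(f,C)$. Variational inequalities and Nash games can be written in this form [9]. The choice $f(x,y)=\varphi(y)-\varphi(x)$ gives the minimization of $\varphi$ over $C$.

A basic tool for (EP) is the proximal point method [17],

$$x_{n+1}=J^f_{r_n}(x_n), \tag{PPM}$$

where $z=J_r^f(x)$ is the point of $C$ with $rf(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in C$. To treat the two components separately, Moudafi [18] considered

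$$x_{n+1}=\tfrac12\big(J^{f_1}_{r_n}(x_n)+J^{f_2}_{r_n}(x_n)\big) \tag{SPPM}$$

and obtained weak convergence of the ergodic averages. Hieu and Moudafi [13], following the subgradient approach of Santos and Scheimberg [22], replaced the resolvents by projections:

$$x_{n+1}=\tfrac12\big(P_C(x_n-\alpha_nw_n^1)+P_C(x_n-\alpha_nw_n^2)\big). \tag{BPSA}$$

Here $w_n^i$ is an approximate subgradient of $f_i(x_n,\cdot)$ at $x_n$. Their aim was strong convergence without viscosity or hybrid corrections, and [13, Theorem 3.1] asserts it for every closed convex $C$. The proof, however, deduces $x_n\to x^\dagger$ from the facts that $\|x_n-x^\dagger\|$ converges and that $x^\dagger$ is a weak cluster point. An orthonormal sequence has both properties with $x^\dagger=0$.

Related methods are known to converge only weakly in general. Examples were found by Genel and Lindenstrauss [11] for averaged mappings, Baillon [4] for the subgradient flow, Güler [12] for (PPM), and Hundal [14] for alternating projections; see also [6, 16, 23]. Recently, Bauschke and Tung [7, 8] gave examples in which even the Cesàro means fail to converge strongly, with interpretations for the projected gradient and proximal point methods. These results exhibit bad starting points, either in the whole space or in a set built for the purpose. Kopecká and Paszkiewicz [15] obtained divergence of products of three orthogonal projections from every nonzero point, but their order of projections depends on the point.

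Two possibilities therefore remain. A favorable geometry of $C$ might force strong convergence without compactness. Alternatively, bad starting points might be avoidable, by a warm start or a random one. The purpose of this paper is to exclude both. We prove that exactly one of the following holds.

(I) $C$ is boundedly compact, and (BPSA) converges strongly whenever the hypotheses of [13], in the form recalled in Sect. 4, are satisfied.

(II) There is a convex function with Lipschitz gradient and a unique minimizer $x^\dagger\in C$ for which every run of (BPSA) with exact gradients, stepsizes in $(0,1]$ and $x_0\in C\setminus\{x^\dagger\}$ satisfies $\inf_n\|x_n-x^\dagger\|>0$.

No separability is assumed. To our knowledge, (II) is new even for $C=H=\ell^2$. There it gives a smooth convex function that attains its minimum, although none of its nonconstant gradient trajectories converges in norm.

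Our function is a sum of two terms. The first uses Hundal's curve with a rapidly decreasing weight, as in [14, 16]. It prevents strong convergence near the positive cone, but on its own it lets every point of the negative cone reach the minimizer along a ray. The second term is the main new ingredient. It forces any remaining convergent trajectory into a decreasing family of cones whose intersection is $\{0\}$. The construction also keeps $I-\nabla\varphi$ inside a simplex, which allows us to transplant it into an arbitrary feasible set.

Sect. 2 collects preliminary facts. Sect. 3 constructs the function on $\ell^2$. Sect. 4 proves the dichotomy, and Sect. 5 discusses its consequences and limits.

## 2. Preliminaries

The set $C$ is *boundedly compact* if its intersection with every closed ball is compact. We write $t_+=\max\{t,0\}$ and use $\rightharpoonup$ for weak convergence. The metric projection $P_C$ is nonexpansive and satisfies

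$$\langle x-P_Cx,\,y-P_Cx\rangle\le0,\quad \forall x\in H,\ y\in C. \tag{2.1}$$

If $g$ is proper, convex and lower semicontinuous, its Moreau envelope $x\mapsto\min_y\{\frac12\|x-y\|^2+g(y)\}$ is convex with gradient $I-\operatorname{prox}_g$. Both $\operatorname{prox}_g$ and $I-\operatorname{prox}_g$ are nonexpansive. These facts and the next lemma can be found in [5].

**Lemma 2.1.** *If $\nu_n,\delta_n\ge0$, $\nu_{n+1}\le\nu_n+\delta_n$ and $\sum\delta_n<\infty$, then $\{\nu_n\}$ converges.*

It is convenient to treat three kinds of descent together.

**Definition 2.1.** Let $\psi:H\to\mathbb R$ be convex with Lipschitz gradient. A point $x^+$ is obtained from $x$ by a *step of size* $\alpha>0$ if one of the following holds:

(i) $x^+=x-\alpha\nabla\psi(x)$ (gradient step);

(ii) $x^+=x-\alpha\nabla\psi(x^+)$ (proximal step);

(iii) $x^+=x(\alpha)$, where $\dot x(t)=-\nabla\psi(x(t))$ and $x(0)=x$ (flow step).

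A *descent sequence* for $\psi$ with sizes $\{\alpha_n\}$ is a sequence in which $x_{n+1}$ is obtained from $x_n$ by a step of size $\alpha_n$, of any of these kinds.

The following estimates are standard (compare [20]). We include the proof for completeness.

**Lemma 2.2.** *Let $\psi\ge0$ be convex with $L$-Lipschitz gradient and vanish exactly at $x^\dagger$. Let $\{x_n\}$ be a descent sequence with sizes $\alpha_n\le1/(2L)$, and put $\psi_n=\psi(x_n)$. Then:*

(i) $\|x_{n+1}-q\|^2\le\|x_n-q\|^2-2\alpha_n(\psi_{n+1}-\psi(q))$ *for all* $q\in H$.

(ii) $(1-\alpha_nL)\sqrt{\psi_n}\le\sqrt{\psi_{n+1}}\le\sqrt{\psi_n}$.

(iii) *If $\sum\alpha_n=\infty$, then $x_n\rightharpoonup x^\dagger$ and $\|x_n-\bar x_n\|\to0$, where $\bar x_n=\sum_{k\le n}\alpha_kx_k\big/\sum_{k\le n}\alpha_k$.*

*Proof.* (i) For a gradient or proximal step,

$$\psi_{n+1}\le\psi(q)+\frac1{\alpha_n}\langle x_n-x_{n+1},x_{n+1}-q\rangle+\frac1{2\alpha_n}\|x_{n+1}-x_n\|^2.$$

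This follows from convexity, together with the descent lemma in the gradient case, and it is equivalent to (i). For a flow step, integrate $\frac d{dt}\|x(t)-q\|^2\le-2(\psi(x(t))-\psi(q))$ and use that $\psi(x(t))$ is nonincreasing.

(ii) Taking $q=x_n$ in (i) gives

$$\|x_{n+1}-x_n\|^2\le2\alpha_n(\psi_n-\psi_{n+1}), \tag{2.2}$$

so $\psi_{n+1}\le\psi_n$. Since $\|\nabla\psi\|^2\le2L\psi$, the function $\sqrt\psi$ is $\sqrt{L/2}$-Lipschitz and $\|x_{n+1}-x_n\|\le\alpha_n\sqrt{2L\psi_n}$. This gives the lower bound.

(iii) Taking $q=x^\dagger$ in (i) shows that $\{x_n\}$ is bounded and $\sum\alpha_n\psi_{n+1}<\infty$. Hence $\psi_n\downarrow0$, and $x_n\rightharpoonup x^\dagger$ by weak lower semicontinuity. With $A_k=\sum_{j\le k}\alpha_j$, we have

$$\sum_kA_k(\psi_k-\psi_{k+1})=\sum_j\alpha_j\psi_j\le\sum_j\alpha_j\psi_{j+1}+\frac{\psi_0}{2L}<\infty .$$

Now $x_n-\bar x_n=A_n^{-1}\sum_{k<n}A_k(x_{k+1}-x_k)$ and $\sum_{k<n}A_k\alpha_k\le A_n^2$. By (2.2) and the Cauchy–Schwarz inequality, for every $N$,

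$$\limsup_n\|x_n-\bar x_n\|^2\le2\sum_{k\ge N}A_k(\psi_k-\psi_{k+1}).$$

Letting $N\to\infty$ completes the proof. □

## 3. A Convex Function with No Nonconstant Strongly Convergent Trajectory

In this section we work in $\ell^2$, with standard basis $e_0,e_1,\dots$ and coordinates $x[j]=\langle x,e_j\rangle$. Inequalities between vectors, and the vector $|x|$, are understood coordinatewise. The symbols $\|\cdot\|_1$ and $\|\cdot\|_\infty$ have their usual meaning.

We say that $u\ge0$ lies on *arc* $k$ if $u=k\pi/2+\theta$ with $0\le\theta<\pi/2$. Hundal's curve [14] and its right derivative are then

$$\gamma(u)=\cos\theta\,e_k+\sin\theta\,e_{k+1},\qquad \gamma'(u)=-\sin\theta\,e_k+\cos\theta\,e_{k+1}.$$

The curve lies on the unit sphere and in the closed convex set $\Delta=\{q\ge0:\|q\|_1\le\sqrt2\}$. It tends weakly to $0$, and

$$-\langle\gamma(v),\gamma'(u)\rangle\le(u-v)_+,\quad\forall u,v\ge0. \tag{3.1}$$

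Indeed, for $u>v$ the left side equals $\langle\gamma(u)-\gamma(v),\gamma'(u)\rangle\le u-v$. For $u\le v$ it equals $-\sin(v-u)$ if both points lie on the same arc, and it is clearly nonpositive otherwise.

Put $m(u)=\exp(-800e^u)$ and $a(u)=1-\frac12e^{-u}$, and define

$$\sigma(x)=\sup_{u\ge0}m(u)\langle-x,\gamma'(u)\rangle,\qquad h(x)=\sup_{u\ge0}a(u)\langle x,\gamma(u)\rangle .$$

Both functions are sublinear, with values in $[0,\|x\|]$. Moreover, $x[j]\le2h(x)$ for all $j$, and $h(x)=0$ when $x\le0$. Let $\Psi(t)=\int_0^{t}\min\{s_+,1/20\}\,ds$, and set

$$\Phi_1(x)=\min_{q\in\Delta}\Big\{\tfrac12\|x-q\|^2+\tfrac12\sigma(q)^2\Big\},\qquad \Phi_2(z)=\min_{y\in\ell^2}\Big\{\tfrac12\|z-y\|^2+\Psi(h(y))\Big\}.$$

Denote by $Qx$ the minimizer in $\Phi_1(x)$, and let $R=\nabla\Phi_2$. Our function and its gradient are

$$\Phi(x)=\Phi_1(x)+\Phi_2(-x),\qquad\nabla\Phi(x)=x-Tx,\qquad Tx=Qx+R(-x). \tag{3.2}$$

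We first describe $R$. Let $y$ be the minimizer in $\Phi_2(z)$, so that $p=Rz=z-y\in\Psi'(h(y))\partial h(y)$. If $h(y)=0$, then $p=0$.

Suppose that $h(y)>0$. Since $\gamma(u)\rightharpoonup0$, the supremum defining $h$ can be restricted, near $y$, to a compact interval. This interval involves only finitely many coordinates. The formula for the subdifferential of a maximum therefore gives a finite sum

$$p=\sum_ic_i\,a(u_i)\gamma(u_i),\qquad c_i>0,\qquad\sum_ic_i=\min\{h(y),1/20\}, \tag{3.3}$$

in which each $u_i$ attains the supremum defining $h(y)$. At such a maximizer $u=j\pi/2+\theta$, the right derivative of $a(u)\langle y,\gamma(u)\rangle$ is nonpositive, and $\langle y,\gamma(u)\rangle\ge h(y)$. Hence

$$a(u)\big(y[j]\sin\theta-y[j+1]\cos\theta\big)\ge a'(u)h(y)>0. \tag{3.4}$$

We also have $y[j]\cos\theta+y[j+1]\sin\theta>0$. Multiplying this inequality by $\cos\theta$, multiplying (3.4) by $\sin\theta/a(u)$, and adding, we obtain

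$$y[j]>0\quad\text{whenever a maximizer lies on arc } j. \tag{3.5}$$

**Lemma 3.1.** *The function $\Phi$ and the mapping $T$ have the following properties.*

(i) *$\Phi$ is convex and nonnegative, vanishes exactly at $0$, and has a $2$-Lipschitz gradient.*

(ii) *$Tx\ge0$, $\|Tx\|_1\le\frac32$ and $\|Tx\|\le2\|x\|$. If $x[0]\le0$, then $(Tx)[0]\le-x[0]$.*

(iii) *If $\|x\|\le1/20$, then $\langle Tx,|x|\rangle\ge\frac15\|x\|_\infty^2$.*

(iv) *Let $b(u)=m(u)e^{-u}/800$. For $u\ge0$, $\lambda\in[0,1]$ and $x\in\ell^2$,*

$$\sqrt{\Phi(\lambda\gamma(u))}\le\lambda b(u),\qquad\langle-x,\gamma'(u)\rangle\le\frac{2\sqrt{\Phi(x)}}{m(u)}.$$

*Proof.* (i) Both $\Phi_1$ and $\Phi_2$ are nonnegative Moreau envelopes that vanish at $0$. If $\Phi(x)=0$, then $x\in\Delta$ and $\langle x,\gamma'(u)\rangle\ge0$ for all $u$. Letting $\theta\uparrow\pi/2$ on arc $k$ gives $x[k]\le0$. Thus $x=0$.

(ii) We have $Qx\in\Delta$. By (3.3), $Rz\ge0$ and $\|Rz\|_1\le\sqrt2/20$, and $\frac{21}{20}\sqrt2<\frac32$. Both $Q$ and $R$ are nonexpansive and vanish at $0$, so $\|Tx\|\le2\|x\|$.

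Now let $x[0]\le0$. Replacing a positive coordinate $q[0]$ of $q\in\Delta$ by zero decreases $\|x-q\|$ and does not increase $\sigma(q)$. Hence $(Qx)[0]=0$. If $p=R(-x)$ has $p[0]>0$, then a maximizer lies on arc $0$, and (3.5) gives $p[0]=-x[0]-y[0]<-x[0]$.

(iii) Fix $j$ and put $t=\frac12x[j]_+$. Comparing $Qx$ with $te_j\in\Delta$ in the definition of $\Phi_1$ gives

$$\langle Qx,|x|\rangle\ge\langle Qx,x\rangle\ge tx[j]-t^2=\tfrac14(x[j]_+)^2.$$

For $z=-x$ we have $h(y)\le\|y\|\le\|z\|\le1/20$, so $\langle p,y\rangle=h(y)^2$ by (3.3). Therefore

$$\langle p,|x|\rangle\ge\langle p,z\rangle=\|p\|^2+h(y)^2\ge p[j]^2+\tfrac14(y[j]_+)^2\ge\tfrac15(z[j]_+)^2.$$

Adding the two estimates proves (iii).

(iv) For $t\ge0$ we have $m(u+t)\le m(u)\exp(-800e^ut)$. By (3.1),

$$\sigma(\gamma(u))\le\sup_{t\ge0}t\,m(u+t)\le b(u).$$

Since $\lambda\gamma(u)\in\Delta$ and $\Phi_2(-\lambda\gamma(u))=0$, the first inequality follows. The second follows from

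$$m(u)\langle-x,\gamma'(u)\rangle\le\|x-Qx\|+\sigma(Qx)\le2\sqrt{\Phi_1(x)}.\qquad\square$$

For an integer $k\ge0$ and a number $c\ge0$, consider the closed convex cone

$$K(k,c)=\{z\ge0:\ z[j]=0\text{ for }j<k,\ \ z[k+1]\ge c\,z[k]\}.$$

The next lemma explains the role of $\Phi_2$.

**Lemma 3.2.** *Let $\tau_k=\frac16e^{-(k+1)\pi/2}$. If $z\in K(k,c)$, then $T(-z)\in K(k,c+\tau_k)$.*

*Proof.* Since $z\ge0$, we have $\|-z-q\|\ge\|z\|$ for $q\in\Delta$. Thus $Q(-z)=0$ and $T(-z)=p=Rz$. We may assume that $h(y)>0$.

If a maximizer lies on arc $j$, then $z[j]\ge y[j]>0$ by (3.5), so $j\ge k$. Hence $p[j]=0$ for $j<k$. If $p[k]=0$, there is nothing more to prove.

Otherwise, let $I$ be the nonempty set of indices $i$ in (3.3) for which $u_i=k\pi/2+\theta_i$ lies on arc $k$. Then $y[k]>0$ and

$$p[k]=\sum_{i\in I}c_ia(u_i)\cos\theta_i\le\sum_{i\in I}c_i\le h(y),\qquad p[k+1]\ge\sum_{i\in I}c_ia(u_i)\sin\theta_i .$$

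On arc $k$ we have $a'\ge3\tau_k$. Multiplying (3.4) by $c_i$, summing over $I$ and using $z=y+p$, we get

$$p[k+1]z[k]-p[k]z[k+1]=p[k+1]y[k]-p[k]y[k+1]\ge3\tau_kh(y)\,p[k].$$

Since $0<z[k]=y[k]+p[k]\le3h(y)$ and $z[k+1]\ge cz[k]$, it follows that $p[k+1]\ge(c+\tau_k)p[k]$. □

**Theorem 3.1.** *Let $\{x_n\}$ be a descent sequence for $\Phi$ with sizes $\alpha_n\in(0,1/4]$. If $x_0\ne0$, then $\inf_n\|x_n\|>0$.*

*Proof.* By Lemma 2.2, $\|x_n\|$ is nonincreasing and

$$0<\tfrac12\sqrt{\Phi(x_n)}\le\sqrt{\Phi(x_{n+1})}\le\sqrt{\Phi(x_n)}. \tag{3.6}$$

Suppose, for a contradiction, that $x_n\to0$. Then $\sum\alpha_n=\infty$, since otherwise Lemma 2.2(ii) would keep $\Phi(x_n)$ away from zero.

We embed the sequence in a curve. Put $t_0=0$, and define $t_{n+1}$ and the function $\omega$ on $[t_n,t_{n+1})$ as follows.

| Kind of step | $t_{n+1}-t_n$ | $\omega(t)$ |
|---|---|---|
| gradient | $-\log(1-\alpha_n)$ | $t_n$ |
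| proximal | $\log(1+\alpha_n)$ | $t_{n+1}$ |
| flow | $\alpha_n$ | $t$ |

Then $t_n\to\infty$ and $|t-\omega(t)|\le\log(4/3)$. By (3.2), there is a continuous curve with $x(t_n)=x_n$ and $\dot x(t)=-x(t)+Tx(\omega(t))$ on each interval $(t_n,t_{n+1})$. Consequently,

$$Y(t):=e^tx(t)=x_0+\int_0^te^s\,Tx(\omega(s))\,ds. \tag{3.7}$$

Every coordinate of $Y$ is nondecreasing, by Lemma 3.1(ii). The rest of the proof consists of four claims.

**Claim 1.** *For every $n$ and every $q\ge0$ with $\|q\|_1\le\frac32$,*

$$\langle x_n,q\rangle\le\tfrac34\|x_n\|^2+\tfrac18\|x_n\|\|q\|.$$

*Proof of Claim 1.* Every tail of the sequence satisfies the same assumptions, so it suffices to treat $n=0$. Fix $v\ge0$ and $\lambda\in(0,1]$. Put $u_0=v$. For $n\ge1$, let $u_n$ be the least $u\ge v$ such that $\lambda b(u)\le\sqrt{\Phi(x_n)}$. By (3.6), these numbers exist and are nondecreasing.

For $u_n\le u<u_{n+1}$ we have $\sqrt{\Phi(x_n)}\le2\sqrt{\Phi(x_{n+1})}<2\lambda b(u)$. Lemma 3.1(iv) then gives

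$$\langle-x_n,\gamma'(u)\rangle\le\frac{\lambda e^{-u}}{200}.$$

It also gives $\Phi(\lambda\gamma(u_{n+1}))\le\Phi(x_{n+1})$. Hence, by Lemma 2.2(i),

$$\begin{aligned}\|x_{n+1}-\lambda\gamma(u_{n+1})\|^2&\le\|x_n-\lambda\gamma(u_{n+1})\|^2\\&=\|x_n-\lambda\gamma(u_n)\|^2+2\lambda\int_{u_n}^{u_{n+1}}\langle-x_n,\gamma'(u)\rangle\,du\\&\le\|x_n-\lambda\gamma(u_n)\|^2+\frac{\lambda^2}{100}\int_{u_n}^{u_{n+1}}e^{-u}\,du.\end{aligned}$$

Put $\eta=\frac1{10}e^{-v/2}$. Summing over $n$, and using $x_n\to0$ and $\|\gamma(u_n)\|=1$, we obtain $\lambda^2\le\|x_0-\lambda\gamma(v)\|^2+\lambda^2\eta^2$. Equivalently,

$$\langle x_0,\gamma(v)\rangle\le\frac{\|x_0\|^2}{2\lambda}+\frac{\lambda\eta^2}2.$$

The choices $v=j\pi/2$ and $\lambda=\|x_0\|/(\|x_0\|+\eta)$ yield

$$x_0[j]\le\tfrac12\|x_0\|^2+\tfrac1{10}e^{-j\pi/4}\|x_0\|.$$

Multiply by $q[j]$ and sum over $j$. The claim follows from the Cauchy–Schwarz inequality, because $\sum_je^{-j\pi/2}<(5/4)^2$.

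**Claim 2.** *$Y(t)$ converges strongly to some $\xi\in\ell^2$.*

*Proof of Claim 2.* The vector $Y(t)-x_0$ is nonnegative and coordinatewise nondecreasing. By monotone convergence, it suffices to show that its norm is bounded. If it is not, then $e^{t_n}\|x_n\|\to\infty$.

By (3.7) and Lemma 3.1(ii), the vector $q_n=x_n-e^{-t_n}x_0$ satisfies $q_n\ge0$ and $\|q_n\|_1\le\frac32$. Moreover, $\|q_n-x_n\|=o(\|x_n\|)$. Apply Claim 1 with $q=q_n$, divide by $\|x_n\|^2$, and let $n\to\infty$. This gives $1\le\frac78$, a contradiction.

**Claim 3.** *$\xi=0$.*

*Proof of Claim 3.* By Claim 2, $x(s)\to0$. For large $s$, Lemma 3.1(ii) and (iii) give

$$\langle e^sTx(s),|\xi|\rangle\ge\tfrac15\|Y(s)\|_\infty^2-2\|Y(s)\|\,\|Y(s)-\xi\|.$$

The right side tends to $\frac15\|\xi\|_\infty^2$. Since $e^{t-\omega(t)}\ge\frac34$, it follows that

$$\liminf_{t\to\infty}\,\langle e^tTx(\omega(t)),|\xi|\rangle\ge\tfrac3{20}\|\xi\|_\infty^2 .$$

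By (3.7), the integral of this nonnegative function of $t$ over $[0,\infty)$ equals $\langle\xi-x_0,|\xi|\rangle$, which is finite. Hence $\xi=0$.

**Claim 4.** *$x(t)=0$ for all $t\ge0$.*

*Proof of Claim 4.* By (3.7) and Claim 3,

$$-x(t)=\int_t^\infty e^{s-t}\,Tx(\omega(s))\,ds,\quad\forall t\ge0, \tag{3.8}$$

where the improper integral converges in norm. Let $Z=\{-x(t):t\ge0\}$. Since $T\ge0$, we have $Z\subset K(0,0)$.

Suppose that $Z\subset K(k,c)$. By Lemma 3.2, the integrand in (3.8) lies in the closed convex cone $K(k,c+\tau_k)$, and therefore so does $Z$. Repeating this argument, we find that every $z\in Z$ satisfies $z[k+1]\ge(c+l\tau_k)z[k]$ for all integers $l\ge0$. Thus $z[k]=0$, that is, $Z\subset K(k+1,0)$. Induction on $k$ gives $Z=\{0\}$.

Claim 4 contradicts $x_0\ne0$, and the theorem is proved. □

## 4. A Dichotomy for the Barycentric Projected-subgradient Algorithm

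We return to (EP) in an arbitrary Hilbert space. As in [13], the parameters satisfy:

A1. $\rho_n\ge\rho>0$, $\beta_n>0$, $\varepsilon_n\ge0$.

A2. $\sum\beta_n/\rho_n=\infty$ and $\sum(\beta_n\varepsilon_n/\rho_n+\beta_n^2)<\infty$.

**Algorithm 4.1** (Hieu and Moudafi [13]).

**Initialization:** Fix $x_0\in C$.

**Step 1.** For $i=1,2$, choose $w_n^i\in H$ such that

$$\langle w_n^i,y-x_n\rangle\le f_i(x_n,y)-f_i(x_n,x_n)+\varepsilon_n,\quad\forall y\in C.$$

Put $\alpha_n=\beta_n/\max\{\rho_n,\|w_n^1\|,\|w_n^2\|\}$ and $x_n^i=P_C(x_n-\alpha_nw_n^i)$.

**Step 2.** Put $x_{n+1}=\frac12(x_n^1+x_n^2)$.

The hypotheses on the problem are the following.

B1. $EP(f,C)\neq\emptyset$, $f(x,x)=0$ on $C$, and $f$ is pseudomonotone: $f(x,y)\ge0$ implies $f(y,x)\le0$.

B2. Each $f_i(x,\cdot)$ is convex and lower semicontinuous, and each $f(\cdot,y)$ is sequentially weakly upper semicontinuous.

B3. The selected sequences $\{w_n^i\}$ are bounded whenever $\{x_n\}$ is bounded.

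B4. (Paramonotonicity.) If $x\in EP(f,C)$, $y\in C$ and $f(y,x)=0$, then $y\in EP(f,C)$.

We impose B3 on the selected vectors, an option mentioned in [13]. The reason is that the set of all admissible vectors is unbounded wherever $C$ has a nonzero normal.

We begin with the positive half. Its proof combines the basic estimate of [13] with an argument of the kind used in [1, 10].

**Theorem 4.1.** *Under Conditions A and B, the sequence generated by Algorithm 4.1 converges weakly to a solution of (EP). If $C$ is boundedly compact, it converges strongly.*

*Proof.* Let $x^*\in EP(f,C)$. Since $P_C$ is nonexpansive,

$$\|x_n^i-x^*\|^2\le\|x_n-x^*\|^2+2\alpha_n\langle w_n^i,x^*-x_n\rangle+\beta_n^2 .$$

Averaging over $i$ and using Step 1 gives

$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2+\alpha_nf(x_n,x^*)+2\beta_n\varepsilon_n/\rho_n+\beta_n^2 .$$

By B1, $f(\cdot,x^*)\le0$ on $C$. Hence $\|x_n-x^*\|$ converges and $\sum\alpha_n|f(x_n,x^*)|<\infty$. By B3, $\|w_n^i\|\le M$ for some $M\ge\rho$. Therefore $\|x_{n+1}-x_n\|\le M\alpha_n$ and $\alpha_n\ge(\rho/M)\beta_n/\rho_n$. In particular, $\sum\alpha_n=\infty$.

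Suppose that a weak cluster point $z$ is not a solution. Then $f(z,x^*)<0$ by B4. Let $\{g_j\}_{j\ge1}$ be an orthonormal basis of the closed span of the iterates, and put $|x|_w=\sum_j2^{-j}|\langle x,g_j\rangle|\le\|x\|$. This norm induces the weak topology on bounded subsets of that span. By B2, there is $r>0$ such that $f(x_n,x^*)\le-r$ whenever $|x_n-z|_w\le r$.

Put $d_n=(r-|x_n-z|_w)_+$. Then

$$\sum\alpha_nd_n<\infty,\qquad d_n^2-d_{n+1}^2\le2M\alpha_nd_n.$$

Lemma 2.1, applied to $r^2-d_n^2$, shows that $d_n$ converges. Its limit is zero because $\sum\alpha_n=\infty$. But $\limsup d_n=r$, since $z$ is a weak cluster point. This contradiction shows that all weak cluster points are solutions, and Opial's lemma [19, 5] gives weak convergence.

If $C$ is boundedly compact, then $\{x_n\}$ is relatively compact, so the convergence is strong. □

For the negative half, we need an orthonormal system adapted to $C$. The first part of the next proof is a separable reduction in the spirit of [2].

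**Lemma 4.1.** *Suppose that $C$ is not boundedly compact, and let $O$ be a nonempty relatively open subset of $C$. There exist a point $x^\dagger\in O$, a closed subspace $E$ with an orthonormal basis $\{e_{i,k}:i,k\ge0,\ (i,k)\ne(0,0)\}$, and numbers $r_i>0$ such that $C_0=C-x^\dagger$ satisfies*

$$P_E(C_0)\subset C_0\qquad\text{and}\qquad r_ie_{i,k}\in C_0\ \text{ for all }(i,k)\neq(0,0).$$

*Proof.* After a translation, assume that $0\in O$. There are points $v_n,v\in C$ and a number $c>0$ with $v_n\rightharpoonup v$ and $\|v_n-v\|\ge c$.

Let $E_0$ be the closed span of $\{v_n\}$, and let $E_{l+1}$ be the closed span of $E_l\cup P_C(E_l)$. The closure $E$ of $\bigcup_lE_l$ is separable, is the closed span of $C\cap E$, and satisfies $P_C(E)\subset E$. For $x\in C$, put $y=P_Ex$ and $z=P_Cy$. Since $y-z\in E$, inequality (2.1) gives

$$\|y-z\|^2=\langle y-z,x-z\rangle\le0.$$

Thus $P_E(C)\subset C$.

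Choose a dense sequence $\{q_j\}_{j\ge0}$ in $C\cap E$ that contains $0$ and all the $v_n$, with $q_0=v$. Take weights $\mu_j>0$ with sum $1$, and with $\sum\mu_j\|q_j\|$ so small that $x^\dagger=\sum\mu_jq_j$ belongs to $O$. Since $x^\dagger\in E$, we have $P_E(C_0)\subset C_0$.

Moving the weight $\mu_l$ from $q_l$ to $q_j$ shows that $\mu_l(q_j-q_l)\in C_0$. In particular, each of the vectors $\pm q_j$ has a positive multiple in $C_0$. Let $W$ be the linear span of the $q_j$, which is dense in $E$. By convexity, $C_0\cap V$ is a neighborhood of $0$ in $V$ for every finite-dimensional subspace $V\subset W$.

Put $r=\mu_0c/4$, and call a unit vector $e$ *long* if $re\in C_0$. The vectors $d_n=\mu_0(v_n-v)$ lie in $C_0\cap W$, tend weakly to $0$, and have norm at least $4r$. If $V\subset W$ is finite-dimensional, then $P_Vd_n\to0$, so $-P_Vd_n\in C_0$ for large $n$. For large $n$, the vector $\frac12(d_n-P_Vd_n)$ therefore lies in $C_0\cap W\cap V^\perp$ and has norm at least $r$. Hence $W\cap V^\perp$ contains a long vector.

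Now apply the Gram–Schmidt process to $\{q_j\}$, inserting before each stage a long vector of $W$ orthogonal to all vectors already chosen. This yields an orthonormal basis of $E$ that is contained in $W$ and has infinitely many long members. Every member has a positive multiple in $C_0$. Arrange the basis in infinitely many infinite rows, each containing at most one vector that is not long. Each row then admits a common number $r_i>0$. □

We can now prove the main result.

**Theorem 4.2.** *Let $C$ be a closed convex subset of $H$ that is not boundedly compact. There exist $x^\dagger\in C$ and a convex function $\varphi:H\to[0,\infty)$, with $\frac12$-Lipschitz gradient and vanishing exactly at $x^\dagger$, such that every descent sequence for $\varphi$ with sizes in $(0,1]$ has the following properties.*

(i) *If $x_0\in C$, then $x_n\in C$ for all $n$.*

(ii) *If $x_0\ne x^\dagger$, then $\inf_n\|x_n-x^\dagger\|>0$.*

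*The point $x^\dagger$ can be chosen in any prescribed nonempty relatively open subset of $C$.*

*Proof.* Apply Lemma 4.1 and translate so that $x^\dagger=0$. In the Hilbert space $\mathbb R\times E$, put $e_{0,0}=(-1,0)$ and identify each remaining $e_{i,k}$ with $(0,e_{i,k})$. These vectors form an orthonormal basis. For $X\in\mathbb R\times E$, let $U_iX=(\langle X,e_{i,k}\rangle)_{k\ge0}\in\ell^2$. With $s_i=2^{-i}r_i/3$, define

$$F(X)=\sum_{i\ge0}s_i^2\,\Phi(U_iX/s_i).$$

The series converges because $0\le\Phi\le\|\cdot\|^2$. The blocks are orthogonal, so $F$ is convex with $2$-Lipschitz gradient and vanishes exactly at $0$. For $x\in H$, write $x'=x-P_Ex$, and set

$$G(x)=F(\|x'\|,P_Ex),\qquad\varphi=G/4.$$

A step of size $\alpha$ for $\varphi$ is a step of size $\alpha/4$ for $G$. It therefore suffices to establish the following three claims.

**Claim 1.** *$G$ is convex with $2$-Lipschitz gradient, and*

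$$\nabla G(x)=x+\vartheta(x)x'-S(x),\qquad\vartheta(x)\in[0,1],\quad S(x)\in C\cap E. \tag{4.1}$$

*Proof of Claim 1.* Let $X=(\zeta,w)$ with $\zeta\ge0$, and put $t_{i,k}=T(U_iX/s_i)[k]$. By (3.2),

$$\nabla F(\zeta,w)=(\zeta+s_0t_{0,0},\ w-S),\qquad S=\sum_{(i,k)\ne(0,0)}\frac{s_it_{i,k}}{r_i}\,(r_ie_{i,k}).$$

By Lemma 3.1(ii), the coefficients in $S$ are nonnegative, and their sum is at most $\sum_i\frac32s_i/r_i=1$. Since $0\in C$, we get $S\in C\cap E$. The same lemma gives $0\le s_0t_{0,0}\le\zeta$. Thus $A:=\partial_\zeta F(\zeta,w)$ lies in $[\zeta,2\zeta]$.

It follows that $F$ is nondecreasing in $\zeta\ge0$, so $G$ is convex. The chain rule gives (4.1) when $x'\ne0$. Since $\partial_\zeta F(0,w)=0$, the function $G$ is also differentiable when $x'=0$, and (4.1) holds there with $\vartheta(x)=0$.

The Lipschitz bound is immediate if $E=H$. Otherwise, take two points $x,\tilde x$, and write $x'=\zeta\nu$ and $\tilde x'=\tilde\zeta\tilde\nu$ with $\zeta,\tilde\zeta\ge0$ and unit vectors $\nu,\tilde\nu\in E^\perp$. Put $X=(\zeta,P_Ex)$ and $\tilde X=(\tilde\zeta,P_E\tilde x)$. Then

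$$\begin{aligned}\|\nabla G(x)-\nabla G(\tilde x)\|^2&=\|\nabla F(X)-\nabla F(\tilde X)\|^2+A\tilde A\|\nu-\tilde\nu\|^2\\&\le4\|X-\tilde X\|^2+4\zeta\tilde\zeta\|\nu-\tilde\nu\|^2=4\|x-\tilde x\|^2.\end{aligned}$$

**Claim 2.** *A step for $G$ of size $\alpha\le1/4$ has the form*

$$x^+=(1-\tau)(P_Ex+\lambda x')+\tau q,\qquad\tau\in(0,1),\quad\lambda\in(0,1],\quad q\in C\cap E. \tag{4.2}$$

*In particular, $x\in C$ implies $x^+\in C$.*

*Proof of Claim 2.* Split (4.1) into its components in $E$ and $E^\perp$. For a gradient step,

$$\tau=\alpha,\qquad\lambda=\frac{1-\alpha-\alpha\vartheta(x)}{1-\alpha},\qquad q=S(x).$$

For a proximal step,

$$\tau=\frac\alpha{1+\alpha},\qquad\lambda=\frac{1+\alpha}{1+\alpha+\alpha\vartheta(x^+)},\qquad q=S(x^+).$$

For a flow step,

$$\tau=1-e^{-\alpha},\qquad\lambda=\exp\Big(-\int_0^\alpha\vartheta(x(t))\,dt\Big),\qquad q=\frac1\tau\int_0^\alpha e^{t-\alpha}S(x(t))\,dt.$$

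If $x\in C$, then $P_Ex\in C$ by Lemma 4.1. The point $P_Ex+\lambda x'$ lies on the segment from $P_Ex$ to $x$, so (4.2) gives $x^+\in C$.

**Claim 3.** *A descent sequence for $G$ with sizes at most $1/4$ and $x_0\ne0$ is bounded away from $0$.*

*Proof of Claim 3.* By (4.2), each step multiplies $x'$ by a positive scalar. Hence $X_n=(\|x_n'\|,P_Ex_n)$ is a descent sequence for $F$ with the same sizes. It follows that, for each $i$, the sequence $\{U_iX_n/s_i\}$ is a descent sequence for $\Phi$ with those sizes. Choose $i$ with $U_iX_0\neq0$. Theorem 3.1 gives

$$\inf_n\|x_n\|\ge\inf_n\|U_iX_n\|>0.$$

This completes the proof. □

**Corollary 4.1.** *Every sequence generated by Algorithm 4.1 on $C$ under Conditions A and B converges strongly if and only if $C$ is boundedly compact.*

*More precisely, suppose that $C$ is not boundedly compact. With $\varphi$ and $x^\dagger$ as in Theorem 4.2, take*

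$$f_1(x,y)=f_2(x,y)=\tfrac12(\varphi(y)-\varphi(x)),\qquad w_n^1=w_n^2=\tfrac12\nabla\varphi(x_n). \tag{4.3}$$

*Then B1–B4 hold and $EP(f,C)=\{x^\dagger\}$. For all parameters satisfying A1–A2 and every $x_0\in C$, either the algorithm reaches $x^\dagger$ in finitely many steps or $\inf_n\|x_n-x^\dagger\|>0$. If $\alpha_n\le1$ for all $n$, for example if $\beta_n\le\rho_n$, then the second case occurs for every $x_0\ne x^\dagger$.*

*Proof.* Sufficiency is Theorem 4.1. For (4.3), Conditions B hold because $\varphi$ is convex and continuous, has a Lipschitz gradient, and has $x^\dagger$ as its only minimizer. The algorithm reads

$$x_{n+1}=P_C\big(x_n-\tfrac{\alpha_n}2\nabla\varphi(x_n)\big).$$

Since $\alpha_n\le\beta_n/\rho\to0$, there is $N$ such that $\alpha_n\le1$ for $n\ge N$. From that index on, the projection is inactive by Theorem 4.2(i). If $x_N\ne x^\dagger$, then no earlier iterate equals $x^\dagger$, and Theorem 4.2(ii) applies to $\{x_n\}_{n\ge N}$. Under the last assumption of the statement, we can take $N=0$. Finally, $x_n\rightharpoonup x^\dagger$ by Theorem 4.1, so no other strong limit is possible. □

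For $C=H$ and fixed $\varepsilon$, the full $\varepsilon$-subdifferentials in (4.3) are bounded on bounded sets. Thus the strong convergence asserted in [13, Theorem 3.1] also fails under the hypotheses as literally stated there.

## 5. Further remarks

In the following remarks, $C$ is not boundedly compact, and $\varphi$ and $x^\dagger$ are given by Theorem 4.2.

**Remark 5.1.** For the bifunctions (4.3), the methods (PPM) and (SPPM), the extragradient method of [21], and the parallel splitting method of [3] all reduce to proximal steps for $\varphi$ over $C$. If their parameters lie in $(0,1]$, the constraint is inactive by Theorem 4.2(i). When the parameters also have infinite sum, these methods converge weakly but not strongly from every $x_0\in C\setminus\{x^\dagger\}$. By Lemma 2.2(iii), the same holds for their weighted ergodic averages, and for those of Algorithm 4.1 with (4.3) and $\alpha_n\le1$. Flow steps of size $1$ show that no nonconstant solution of $\dot x=-\nabla\varphi(x)$ converges strongly as $t\to\infty$.

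**Remark 5.2.** The restriction of $\operatorname{prox}_\varphi$ to $C$ is a firmly nonexpansive self-mapping of $C$ with the unique fixed point $x^\dagger$. From every other point of $C$, neither its iterates nor their Cesàro means converge strongly. The phenomena discovered in [11, 7] therefore occur on every closed convex set that is not boundedly compact, and from all nonstationary points at once.

**Remark 5.3.** Hundal's theorem can be strengthened in the same way. Let $H$ be infinite-dimensional and $C=H$. The epigraph of $\varphi$ meets the hyperplane $H\times\{0\}$ only at $(x^\dagger,0)$. Alternating projections from $(x_0,0)$ produce points $(x_n,0)$ with

$$x_{n+1}=x_n-\varphi(x_{n+1})\nabla\varphi(x_{n+1}).$$

If $x_0\neq x^\dagger$, no iterate equals $x^\dagger$. A strong limit would have to be $x^\dagger$, and the iteration would then eventually consist of proximal steps with sizes in $(0,1]$. This contradicts Theorem 4.2. Hence norm convergence fails from every point of the hyperplane except the point of contact.

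**Remark 5.4.** Such examples lie arbitrarily close to ordinary convex problems. Let $g:H\to\mathbb R$ be convex, bounded on bounded sets, and bounded below on $C$. Given $\varepsilon>0$, choose $x^\dagger$ in Theorem 4.2 with $g(x^\dagger)<\inf_Cg+\varepsilon$, and put

$$\tilde g=\max\{g,\ \inf\nolimits_Cg+\varepsilon\}+\eta\varphi,\qquad\eta>0.$$

For small $\eta$, this function is within $2\varepsilon$ of $g$ on any prescribed bounded subset of $C$. Its unique minimizer is $x^\dagger$, and near $x^\dagger$ it differs from $\eta\varphi$ by a constant. Apply Algorithm 4.1 to the minimization of $\tilde g$, split into equal halves, with exact subgradients taken in $H$. The proof of Corollary 4.1 shows that a run can converge strongly only by reaching $x^\dagger$ in finitely many steps.

**Remark 5.5.** Scaling $\varphi$ replaces the bound $1$ on the stepsizes by any prescribed finite bound. For proximal steps, some bound is necessary. Indeed, $\operatorname{prox}_{r\varphi}x\to x^\dagger$ strongly as $r\to\infty$ [5], so sufficiently large steps can halve the distance to $x^\dagger$ at each iteration. Our proof does not cover inertial methods or gradient steps of unbounded length. We do not know whether a single function can defeat such methods from every starting point.

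## 6. Conclusions

Under Conditions A and B, the barycentric projected-subgradient algorithm always converges weakly, and the feasible sets that guarantee strong convergence are exactly the boundedly compact ones. On every other closed convex set, there is a smooth convex problem with a unique solution for which gradient and proximal steps of size at most one fail to converge strongly from every nonoptimal point. In particular, this happens on infinite-dimensional balls and half-spaces. A general strong convergence theorem on such sets requires an additional hypothesis on the problem or a modification of the method. Changing the starting point or taking ergodic averages is not enough.
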